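\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\imp}{\textnormal{imp}}
\newcommand{\varHat}{\widehat{\textnormal{Var}}}
\newcommand{\unif}{\textnormal{Unif}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dstump}{\textsc{DStump}}

\title{Sparse Recovery with Decision Stumps: A Short Proof by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap way to select features is to fit a decision tree of depth one to each of them and keep those with the smallest error. Banihashem, Hajiaghayi and Springer proved a finite sample guarantee for this method in monotone additive models, for both the median and the optimal split. For linear models it shows that $O(s\log p)$ samples suffice to find $s$ active features among $p$. We give a short proof of their theorem under the same hypotheses. The main observation is deterministic: up to a constant, the signal captured by the median split is at least the sum of absolute differences along any fixed pairing of the samples. That sum has independent terms, so the distribution of the sorted sample is never needed, and two applications of Hoeffding's inequality finish the proof.
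\end{abstract}

\section{Introduction}

Practitioners use decision trees to rank variables as well as to make predictions. The most basic ranking scores each feature by the error of a tree with a single split, called a \emph{decision stump}. This is the \dstump{} method of \citet{Kazemitabar2017}.

In sparse linear regression, \citet{Banihashem2023} showed that \dstump{} identifies the $s$ relevant features out of $p$ from $O(s\log p)$ samples, the rate attained by the Lasso \citep{Wainwright2009}. Their main theorem covers all additive models with monotone sub-Gaussian components. Most of its proof deals with one obstacle. The stump sorts the data before splitting it, and the sorted samples are neither independent nor identically distributed.

In this paper, we remove that obstacle with the triangle inequality. We bound the effect of an active feature from below by a quantity that involves only the \emph{unsorted} sample, before doing any probability.

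Section~\ref{sec:ours} summarizes the result and Section~\ref{sec:related} compares it with earlier analyses. Section~\ref{sec:alg} fixes notation and recalls the algorithm. The guarantees are stated in Section~\ref{sec:main}, and Section~\ref{sec:proofs} contains the whole proof of the main theorem.

\section{Our Results}\label{sec:ours}

We observe $n$ independent samples from the additive model
\[
Y_i=\sum_{k=1}^p f_k(\bX_{ik})+W_i ,
\]
where the noise $W$ is independent of the inputs $\bX$. The \emph{active} features form the set $S=\{k: f_k\neq 0\}$, of known size $s\ge1$, and the task is to find $S$. The recovery guarantees below are due to \citet{Banihashem2023}. Our contribution is their proof.
\begin{itemize}
\item We prove their main theorem in full, for both splitting rules and for monotone components that may be unbounded or discontinuous. The only result we cite in the proof is Hoeffding's inequality.
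\item One deterministic inequality, \eqref{eq:pair} below, replaces the entire analysis of the sorted sample.
\item One noise estimate serves for active and inactive features and for every split point.
\item The same argument applies to non-uniform inputs, including discrete ones.
\end{itemize}

\section{Related Work}\label{sec:related}

\citet{Kazemitabar2017} introduced \dstump{} and obtained the rate $O(s^2\log p)$ for a median split scored by the variance of one child. They showed that the inputs in that child, once shuffled, are a mixture of i.i.d.\ uniform vectors on $[0,\Theta]$, where $\Theta$ has a Beta distribution.

The closest work is that of \citet{Banihashem2023}, who score both children and build on this mixture representation. They prove a tail bound for $\Theta$, show that conditioning on $\Theta$ preserves sub-Gaussian norms up to a constant, and apply concentration conditionally in each child. They then compare the averages of $f_k$ over several subintervals of $[0,1]$. Inactive features have their own argument, which refers to \citet{Li2019} for unbalanced splits. Our proof needs none of these steps. We keep two ideas from theirs: expressing the impurity through a linear function of $Y$, an identity that goes back to \citet{Breiman1984}, and using the independence of the other features from the column being sorted. For inactive features, our Lemma~\ref{lem:noise} is essentially the bound of \citet{Li2019} and \citet{Banihashem2023}.

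\citet{Klusowski2021}, using a lemma of \citet{Klusowski2020}, also start from a deterministic lower bound on the decrease in impurity. Their bound averages over split points, so it applies only to the optimal split, and it loses a factor of order $\log n$. More recently, \citet[Lemma~2.5]{Xu2026} proved that the empirical decrease in impurity concentrates uniformly over cells and splits, building on \citet{XuGhosh2026}. This general tool offers another route to guarantees for stumps. However, it requires a bounded regression function and incurs a $\log n$ term that is absent from the guarantee for the median split.

The ingredients of our pairing step are classical. The expected distance between two independent copies of a variable is Gini's mean difference, a measure of spread closely related to the mean deviation about the median (see \citealp{Gerstenberger2015}, for both). Passing to disjoint pairs to gain independence is the device of \citet{Hoeffding1963} for $U$-statistics. We have not seen them used to analyze stumps.

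\section{Algorithm Description}\label{sec:alg}

\subsection{Notation and Problem Setup}

Let $X^k$ be the $k$-th column of $\bX\in\R^{n\times p}$, and let $f_k(X^k)$ be the vector with entries $f_k(\bX_{ik})$. We equip $\R^n$ with the inner product $\ip{x}{y}=\frac1n\sum_i x_iy_i$ and write $\one$ for the all-ones vector. The empirical variance of a vector, normalized by its length, is denoted by $\varHat$. Thus $\varHat(Y)=\ip{Y}{Y}-\ip{\one}{Y}^2$. We assume $n\ge2$, so that a split exists, and put
\[
m=\lfloor n/2\rfloor\ge n/3 .
\]
The letter $c$ denotes a positive universal constant, which may differ between theorems.

The sub-Gaussian norm is $\norm{\xi}_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. An $\mathcal N(0,\sigma_w^2)$ variable has squared norm $\frac83\sigma_w^2$. We use Hoeffding's inequality in the following form \citep[Theorem~2.6.2 and Lemma~2.6.8]{Vershynin2018}.
\begin{itemize}
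\item[\textbf{(H)}] There is a universal $c_0>0$ with the following property. If $T$ is a sum of independent variables $\xi_1,\dots,\xi_N$ with $\sum_i\norm{\xi_i}_{\psi_2}^2\le V$, then for all $t>0$,
\[
\Pr\big[\,|T-\E T|\ge t\,\big]\le 2e^{-c_0t^2/V}.
\]
\end{itemize}

\subsection{\dstump{} Algorithm}

Fix a feature $k$ and a size $1\le\ell<n$. The \emph{split} $(k,\ell)$ divides the samples into the set $L$ of indices of the $\ell$ smallest entries of $X^k$, with ties broken at random, and its complement $R$. Its impurity is
\[
\imp_{k,\ell}=\frac{\ell}{n}\varHat\big((Y_i)_{i\in L}\big)+\frac{n-\ell}{n}\varHat\big((Y_i)_{i\in R}\big).
\]
The two versions of the algorithm differ in the set $\Lambda$ of sizes they examine.\footnote{Allowing $\ell=n$ changes nothing, since it gives the largest possible impurity $\varHat(Y)$. The proof also works if the median split is taken at $\lceil n/2\rceil$.}

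\begin{algorithm}[H]
\caption{\dstump}\label{alg:stump}
\begin{algorithmic}[1]
\State $\Lambda\gets\{m\}$ for the \emph{median split}, or $\Lambda\gets\{1,\dots,n-1\}$ for the \emph{optimal split}
\For{$k=1,\dots,p$}
\State $\imp_k\gets\min_{\ell\in\Lambda}\imp_{k,\ell}$
\EndFor
\State \Return the $s$ features with the smallest values of $\imp_k$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

Throughout this section, the entries of $\bX$ are i.i.d.\ $\unif(0,1)$ and the $W_i$ are i.i.d.\ $\mathcal N(0,\sigma_w^2)$.

\subsection{Linear Design}

We begin with the case that can be compared with the Lasso.

\begin{theorem}\label{thm:linear}
Let $f_k(x)=\beta_kx$ for all $k$, and put $\rho=\min_{k\in S}\beta_k^2/(\norm{\beta}_2^2+\sigma_w^2)$. Algorithm~\ref{alg:stump} returns $S$ with probability at least $1-4pe^{-cn\rho}$ for the median split, and at least $1-2npe^{-cn\rho}$ for the optimal split.
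\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose in addition that $\norm{\beta}_2^2+\sigma_w^2=O(1)$ and $\min_{k\in S}\beta_k^2=\Omega(1/s)$. There is a constant $C$ such that both versions succeed with probability $1-O(1/p)$ whenever $n\ge Cs\log p$.
\end{corollary}

Both statements follow from the next theorem by substitution, as the appendix shows.

\subsection{Additive Design}

\begin{theorem}\label{thm:main}
Suppose that every $f_k$ is monotone and that $\norm{f_k(\unif(0,1))}_{\psi_2}\le\sigma_k$. Put
\[
g_k=\E f_k\big(\unif(\tfrac12,1)\big)-\E f_k\big(\unif(0,\tfrac12)\big),\qquad
g=\min_{k\in S}|g_k|,\qquad
\sigma^2=\sigma_w^2+\sum_k\sigma_k^2 .
\]
Then every active feature has strictly smaller impurity than every inactive one, so that Algorithm~\ref{alg:stump} returns $S$, with probability at least
\[
1-4p\,e^{-cng^2/\sigma^2}
\]
for the median split, and at least
\[
1-2np\,e^{-cng^2/\sigma^2}
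\]
for the optimal split.
\end{theorem}

This implies Theorem~5.3 of \citet{Banihashem2023}, which has the same hypotheses, has $4np$ in place of $2np$, and subtracts a further $4se^{-cn}$ from both bounds. The differences affect only constants.

\section{Proofs}\label{sec:proofs}

We now prove Theorem~\ref{thm:main}. We may assume $g>0$, as the bounds are otherwise vacuous, and we ignore ties within a column, which have probability zero. Set $c=c_0/(3\cdot48^2)$ and $\delta=2e^{-cng^2/\sigma^2}$.

Encode the split $(k,\ell)$ by the vector $v=v^{k,\ell}$ with entries
\[
v_i=-\sqrt{\frac{n-\ell}{\ell}}\quad(i\in L),\qquad\quad
v_i=\sqrt{\frac{\ell}{n-\ell}}\quad(i\in R).
\]
It depends only on $X^k$, and it satisfies $\sum_iv_i=0$ and $\sum_iv_i^2=n$. Hence $\one$ and $v$ form an orthonormal basis of the plane of vectors that are constant on $L$ and on $R$. The impurity is the squared distance from $Y$ to this plane, so
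\begin{equation}\label{eq:imp}
\imp_{k,\ell}=\varHat(Y)-\ip{v^{k,\ell}}{Y}^2 .
\end{equation}
We divide $Y$ into the signal $f_k(X^k)$ and the noise $Y-f_k(X^k)$, with one lemma for each.

\begin{lemma}[Signal]\label{lem:signal}
For each $k\in S$, with probability at least $1-\delta$,
\[
|\ip{v^{k,m}}{f_k(X^k)}|>g/24 .
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
For each split $(k,\ell)$, with probability at least $1-\delta$,
\[
|\ip{v^{k,\ell}}{Y-f_k(X^k)}|<g/48 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:signal} to all $k\in S$, and Lemma~\ref{lem:noise} to all $k$ and all $\ell\in\Lambda$. The total failure probability is at most $(s+p|\Lambda|)\delta$. This is at most $2p\delta$ for the median split and at most $np\delta$ for the optimal split. If nothing fails, then $|\ip{v^{k,m}}{Y}|>g/48$ for $k\in S$. For $k'\notin S$ we have $f_{k'}=0$, so $|\ip{v^{k',\ell}}{Y}|<g/48$ for all $\ell\in\Lambda$. Since $m\in\Lambda$, equation \eqref{eq:imp} gives $\imp_k<\imp_{k'}$.
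\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Write $v=v^{k,m}$ and $a=f_k(X^k)$, with the samples in their original order. Since $m\le n-m\le2m$, every $|v_i|$ is at least $\frac12$. Let $\theta=f_k(\max_{i\in L}\bX_{ik})$ be the value of $f_k$ at the split point. By monotonicity, the products $v_i(a_i-\theta)$ are all nonnegative or all nonpositive. Using $\sum_iv_i=0$ in the first step and the triangle inequality in the last, we get
\begin{equation}\label{eq:pair}
n\,|\ip{v}{a}|=\Big|\sum_{i=1}^nv_i(a_i-\theta)\Big|
\ \ge\ \frac12\sum_{i=1}^n|a_i-\theta|
\ \ge\ \frac12\sum_{j=1}^m|a_{2j}-a_{2j-1}|\ =:\ T .
\end{equation}

The sum $T$ no longer involves the split. Its $m$ terms $\frac12|a_{2j}-a_{2j-1}|$ are independent, and each has sub-Gaussian norm at most $\sigma_k$. With probability $\frac12$, the two inputs of a pair fall in different halves of $[0,1]$. Given this event, the larger is $\unif(\frac12,1)$ and the smaller is $\unif(0,\frac12)$, so $|a_{2j}-a_{2j-1}|$ has conditional mean at least $|g_k|$. Therefore
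\[
\E T\ge \frac{m|g_k|}{4}\ge\frac{ng}{12}.
\]
By (H) with $V=n\sigma^2$ and $t=ng/24$, we have $T>ng/24$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on $X^k$. This fixes $v=v^{k,\ell}$ and does not change the law of $W$ and the other columns. Then
\[
\ip{v}{Y-f_k(X^k)}=\sum_i\frac{v_i}{n}W_i+\sum_{j\ne k}\sum_i\frac{v_i}{n}f_j(\bX_{ij})
\]
is a sum of independent terms. Its mean is zero because $\sum_iv_i=0$. Because $\sum_iv_i^2=n$, the squared sub-Gaussian norms of the terms add up to at most $\frac1n\big(\frac83\sigma_w^2+\sum_{j\ne k}\sigma_j^2\big)\le3\sigma^2/n$. Apply (H) with $V=3\sigma^2/n$ and $t=g/48$, and average over $X^k$.
\end{proof}

\section{Conclusion}

We proved the recovery guarantee for decision stumps without studying the distribution of the sorted sample. Sorting on one feature is independent of the noise, and for a monotone component it captures at least a constant fraction of the signal seen by a fixed pairing. In a deeper tree the cells themselves depend on the responses, so the conditioning in Lemma~\ref{lem:noise} is no longer available. It would be interesting to find an equally direct argument in that setting.

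\appendix
\section{Appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Extension to non-uniform distributions}

The argument also yields the extension given in the appendix of \citet{Banihashem2023}.

\begin{theorem}
Let the entries of $\bX$ be independent, and let those in column $k$ share a law with quantile function $Q_k$. Then Theorem~\ref{thm:main} holds for monotone $f_k$, with $g_k$ and $\sigma_k$ defined from $h_k=f_k\circ Q_k$ in place of $f_k$.
\end{theorem}

\begin{proof}
Identity \eqref{eq:imp} and inequality \eqref{eq:pair} hold however ties are broken. In Lemma~\ref{lem:noise}, condition on the tie-breaking as well as on $X^k$. The remaining estimates concern $\E T$ and sub-Gaussian norms. These depend only on the laws of the independent variables $f_k(\bX_{ik})$, and $f_k(\bX_{ik})$ has the law of $h_k(\unif(0,1))$.
\end{proof}

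\subsection{Proof of Theorem~\ref{thm:linear} and Corollary~\ref{cor:rate}}

For $f_k(x)=\beta_kx$ we have $g_k=\beta_k/2$. Since $|f_k|\le|\beta_k|$ and $e^{1/2}\le2$, we may take $\sigma_k^2=2\beta_k^2$. Then $g^2/\sigma^2\ge\rho/8$, and Theorem~\ref{thm:linear} follows from Theorem~\ref{thm:main}.

Under the hypotheses of the corollary, $c\rho\ge b/s$ for some constant $b>0$. For either split, the failure probability is at most $2npe^{-bn/s}$. We have $ne^{-bn/(2s)}\le2s/b\le2p/b$, so for all $n\ge(6/b)\,s\log p$,
\[
2np\,e^{-bn/s}\le\frac{4p^2}{b}\,e^{-bn/(2s)}\le\frac{4}{bp}.
\]
This proves the corollary. \qed

\end{document}
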